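# The Step Must See the Batch: An Exponential Separation Between Step-Size Rules for GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-and-first-order (ZFO) methods keep the direction of a gradient method and choose the step size by looking at the minibatch that produced it. We ask whether this can achieve anything that a well-chosen learning rate cannot. For group-relative policy optimization (GRPO) with tabular softmax policies, the difference is exponential. We give a problem with $K$ responses and three reward values, where the base policy samples the best response once in about $2K$ draws. On it, every learning-rate rule fixed before the batch is drawn needs $e^{\Omega(K)}$ rollouts. The rule may be adaptive and unbounded, know the rewards, normalize or clip the gradient, and use any batch size. Exact line search on the true expected reward fails as well. In contrast, a memoryless test on the current batch, which either takes a constant step or skips it, needs polynomially many rollouts at every batch size whenever rewards are deterministic and take a bounded number of values. For arbitrary noisy rewards and unnormalized advantages, its cost is polynomial in $K$ at each fixed batch size and accuracy. The test uses no regularizer, preconditioner or additional gradient.

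## 1 Introduction

Reinforcement fine-tuning of language models repeats a simple loop: sample responses, score them, and move along the gradient of a surrogate built from the samples [2]. The length of the move is usually a learning rate, decided by a schedule or from past gradients.

McGee, Bergou and Dutta [1] propose to decide it afterwards. Their ZFO framework keeps the first-order direction and selects the step from function values on the batch that produced that direction. They report gains over tuned learning rates and prove convergence to a neighborhood of stationarity. In that analysis, the dependence of the step on the batch is a source of error. It leaves open whether that dependence is ever needed.

> *Can a step chosen from its own batch solve, with polynomially many samples, problems that no learning-rate rule can?*

We show that it can. We also show that the usual criterion for searching the step, the largest immediate improvement, does not obtain this gain.

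**Problem Setup.** There are $n$ prompts, each with $K\ge2$ responses. The policy is $\pi_\theta(a\mid x)\propto e^{\theta(x,a)}$, and we write $\pi_t=\pi_{\theta_t}$. Response $a$ to prompt $x$ earns a reward in $[0,1]$ with mean $r(x,a)$. We maximize
$$J(\theta)=\frac1n\sum_{x,a}\pi_\theta(a\mid x)\,r(x,a),$$
whose supremum is $J^\star$. Fix a best response $a_x^\star$ for each prompt, and let
$$\Delta_t(x)=r(x,a_x^\star)-\sum_a\pi_t(a\mid x)\,r(x,a),\qquad q=\min_x\pi_0(a_x^\star\mid x).$$

At iteration $t$ we draw $B$ prompts independently and uniformly. For each we draw a group of $G\ge2$ independent responses from $\pi_t$. This gives $N=BG$ rollouts $(x_i,y_i,R_i)$, with rewards independent given the prompts and responses. Let $\bar R_i$ and $\sigma_i$ be the mean and standard deviation (with divisor $G$) of the rewards in the group of rollout $i$. The advantage is
$$\hat A_i=\frac{R_i-\bar R_i}{\psi(\sigma_i)},\qquad\text{with }\hat A_i=0\text{ if }\sigma_i=0 .$$

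**Assumption 1 (Advantage scaling).** The function $\psi:(0,\tfrac12]\to(0,1]$ is nondecreasing, and $\psi(\sigma)/\sigma$ is nonincreasing and at least $1$.

This is assumed throughout. It covers the original scaling $\psi(\sigma)=\sigma$ [2], with or without a small added constant, and the unnormalized choice $\psi\equiv1$ [1, 3].

The surrogate is $F_t(\theta)=\frac1N\sum_i\hat A_i\log\pi_\theta(y_i\mid x_i)$. Advantages sum to zero in each group, so the softmax normalizers cancel and $F_t$ is linear in $\theta$. Its gradient $g_t$ and the update are
$$g_t(x,a)=\frac1N\sum_{i:\,(x_i,y_i)=(x,a)}\hat A_i,\qquad \theta_{t+1}=\theta_t+\eta_tg_t,\qquad\eta_t\ge0. \tag{1}$$
The average of $|\hat A_i|$ over a group is at most $\sigma_i/\psi(\sigma_i)\le1$. Hence
$$\sum_ag_t(x,a)=0\ \text{ for every }x,\qquad\|g_t\|_\infty\le\tfrac12. \tag{2}$$
All methods in this paper use (1) and differ only in $\eta_t$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb E_t$ is expectation given everything that precedes batch $t$. Related work is in §A.

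**Our contributions.**

*(i)* **A lower bound for every learning-rate rule.** On one instance with $q\ge1/(2K)$, all rules fixed before the batch is drawn need $e^{\Omega(K)}$ rollouts, at all batch sizes. If the batch may adjust the step within a factor $\beta$, the bound is $e^{\Omega(K/\beta)}$ (Theorem 1).

*(ii)* **A lower bound for greedy search.** The same bound holds for exact line search on the true objective $J$. More accurate function evaluations therefore do not help (Theorem 1).

*(iii)* **A same-batch rule with polynomial cost.** It suffices to skip the batches that would lower an already unlikely response (Theorem 2). One binary decision is made for the whole batch, however many prompts and rollouts it contains.

## 2 Methodology

**Scheduled and greedy rules.** Call $h:(0,\infty)\to[0,\infty)$ *regular* if $h(u)$ is nonincreasing and $u\,h(u)$ is nondecreasing. The following choices of $h(\|g_t\|)$ are all regular:

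- a constant learning rate, $h(u)=\alpha$;
- normalization, $h(u)=\alpha/u$;
- clipping, $h(u)=\alpha\min\{1,c/u\}$;
- AdaGrad-norm scaling, $h(u)=\alpha/\sqrt{c+u^2}$.

**Definition 1.** Before batch $t$ is drawn, a rule chooses $B$, $G$ and a regular function $h_t$. It may use the past, the true rewards, its own randomness and any independent data.

- The rule is *scheduled with range $\beta\ge1$* if $h_t(\|g_t\|)\le\eta_t\le\beta h_t(\|g_t\|)$. The choice within this interval may depend arbitrarily on the batch.
- The rule is *greedy* if $\eta_t$ maximizes $J(\theta_t+\eta g_t)$ over $0\le\eta\le h_t(\|g_t\|)$. In this case we set $\beta=1$.

The choice of $\eta_t$ is irrelevant when $g_t=0$.

**Searching the surrogate.** The four instances in [1] maximize a Taylor or Padé model of $F_t$ along the direction, on a bounded interval. In our setting $F_t$ is linear, so their second- and third-order finite differences vanish. All four models then coincide with $F_t$ and select the right endpoint. With the direction (1), these instances are scheduled rules with range $1$, and so is exact line search on $F_t$.

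**The tail test.** Fix $\tau\in(0,1)$. Say that $(x,a)$ is in the *tail* at time $t$ if
$$\sum_{b:\ \pi_t(b\mid x)\le\pi_t(a\mid x)}\pi_t(b\mid x)<\tau .$$
The tail is essentially the set discarded by nucleus sampling [4]. We keep sampling it, and we allow its responses to be raised but not lowered. Two facts follow from the definition:
$$\text{each prompt's tail has probability}<\tau,\qquad\pi_t(a\mid x)\ge\tau/K\ \text{ outside the tail}. \tag{3}$$
For the first, apply the definition to the most likely tail response. For the second, note that the sum has at most $K$ terms, each at most $\pi_t(a\mid x)$.

> **Algorithm 1** (GRPO with the tail test)
>
> **Require:** $\theta_0$, learning rate $\alpha\in(0,1]$, threshold $\tau$.
>
> For $t=0,1,2,\dots$
> 1. Draw a batch and compute $g_t$ from (1).
> 2. If $g_t(x,a)<0$ for some $(x,a)$ in the tail, set $\eta_t=0$. Otherwise set $\eta_t=\alpha$.
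> 3. Update $\theta_{t+1}=\theta_t+\eta_tg_t$.

Algorithm 1 chooses between the two endpoints of a search interval, as one of the Padé instances of [1] does in practice. The test needs only the gradient and the probabilities from the forward pass.

## 3 Theoretical Analysis

We first show that scheduled and greedy rules lose the best response (§3.1). We then show that the tail test keeps it within reach (§3.2), and compare the bounds (§3.3). All proofs are in §B.

### 3.1 Lower Bound Analysis

**The hard instance.** There is one prompt, which we drop from the notation. Rewards are deterministic, and $k=K-2$.

| Responses | Reward | Initial logit |
|---|---|---|
| the best response $a^\star$ | $1$ | $0$ |
| a runner-up $a^\circ$ | $1/2$ | $\log k$ |
| a set $W$ of $k$ wrong responses | $0$ | $0$ |

Every response has initial probability at least $1/(2K)$. The base policy differs from the uniform policy in a single logit.

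For a batch with gradient $g$, define
$$Y=g(a^\star)\ge0,\qquad P=-\sum_{a\in W}g(a)\ge0,\qquad\Lambda=\frac1N\sum_i|\hat A_i| .$$
Thus $Y$ is the push on the best response and $\Lambda$ is the total push. The next lemma says that no regular rescaling can give the best response much more than its sampling share.

**Lemma 1 (Share of the best response).** *On the hard instance, suppose that $\pi(a^\star)\le p\min\{\pi(a^\circ),\pi(W)\}$. Then, for all $B$, $G$ and every regular $h$,*
$$\mathbb E[\,Yh(\Lambda)\,]\le24\,p\;\mathbb E[\,\Lambda h(\Lambda)\,].$$
*Both products are taken to be zero when $\Lambda=0$.*

**Theorem 1 (Scheduled and greedy steps need exponentially many rollouts).** *Let $\beta\ge1$, $\delta\in(0,1)$ and $K\ge10^5\beta/\delta$. Run (1) on the hard instance with any scheduled rule of range $\beta$, or with any greedy rule. With probability at least $1-\delta$, every iterate computed from at most*
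$$T=\exp\!\Big(\frac{\delta K}{20000\,\beta}\Big)$$
*rollouts satisfies $J^\star-J(\theta_t)\ge0.49$.*

The mechanism is as follows. By (2), the logit mass removed from $W$ must go somewhere, and by Lemma 1 almost all of it goes to the runner-up. The runner-up gains $\Omega(K/\beta)$ before the best response gains $1$. After that the best response is exponentially unlikely to be sampled.

Small steps only slow this process. Large steps are gambles on the next batch, and a lost gamble advances the process. The proof treats both cases with one truncated supermartingale.

### 3.2 Global Convergence Analysis

The tail test protects a response from being lowered. It does not directly stop other logits from rising, which would make that response just as unlikely. The main step is to show that they cannot rise far.

**Lemma 2 (Logit ceiling).** *Under Algorithm 1, for every prompt $x$ and all $t\ge t'$,*
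$$\max_a\theta_t(x,a)\le\max_a\theta_{t'}(x,a)+\Gamma,\qquad\Gamma=2\log(33/\tau)\,\log_2(2K).$$
*If rewards are deterministic and take at most $\ell$ values at each prompt, then $\Gamma$ may be replaced by*
$$\Gamma_\ell=\min\{\Gamma,\ (\ell-1)\log(2K/\tau)\}.$$

The lemma holds on every sample path. A response can rise only at the expense of responses outside the tail. As a result, the number of responses that can exceed a given height halves each time the height increases by $O(\log(2/\tau))$.

**Lemma 3 (Drift of the best response).** *Suppose that $\psi\equiv1$ or that rewards are deterministic. Under Algorithm 1, for every prompt $x$,*
$$\mathbb E_t\big[\theta_{t+1}(x,a_x^\star)-\theta_t(x,a_x^\star)\big]\ge\frac\alpha n\,\pi_t(a_x^\star\mid x)\Big(\frac{\Delta_t(x)}2-N\tau\Big).$$

Skipping batches biases the gradient, but the bias in Lemma 3 is proportional to $\pi_t(a_x^\star\mid x)$. It therefore does not overwhelm the signal when the best response is rare.

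**Theorem 2 (Convergence with the tail test).** *Let $\varepsilon\in(0,1]$, and run Algorithm 1 with $\tau=\varepsilon/(4N)$, any $\theta_0$, and any $B\ge1$, $G\ge2$.*

*(a) Suppose rewards are deterministic and take at most $\ell$ values at each prompt. Then*
$$\mathbb E\,\#\{t\ge0:J^\star-J(\theta_t)>\varepsilon\}\le\frac{4nK\,e^{\Gamma_\ell}\,\big(\Gamma_\ell+\log(1/q)\big)}{\alpha\,\varepsilon\,q},\qquad e^{\Gamma_\ell}\le\Big(\frac{8KN}\varepsilon\Big)^{\ell-1}.$$

*(b) Suppose $\psi\equiv1$, with arbitrary reward distributions on $[0,1]$. For every prompt $x$, the first time $T_x$ at which $\Delta_t(x)\le\varepsilon$ satisfies*
$$\mathbb E\,T_x\le\frac{4nK\,e^{\Gamma}\,\big(\Gamma+\log(1/q)\big)}{\alpha\,\varepsilon\,\min\{q,\ \tau/(2K)\}},\qquad e^{\Gamma}=(2K)^{2\log_2(132N/\varepsilon)} .$$

Part (a) counts the bad iterations of the entire infinite run. Almost surely, all but finitely many iterates are therefore $\varepsilon$-optimal. The bound is polynomial in $n,K,N,1/q$ and $1/\varepsilon$ for fixed $\ell$. Since $\Gamma_\ell\le\Gamma$, both parts are polynomial in $n$, $K$ and $1/q$ for fixed $N$ and $\varepsilon$, whatever the number of reward values. Neither depends on a minimum reward gap.

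### 3.3 The Separation

**Corollary 1.** *Consider single-prompt problems with $K$ responses, deterministic rewards in $\{0,\frac12,1\}$, and $\pi_0(a)\ge1/(2K)$ for all $a$. The goal is to reach a policy with $J^\star-J\le\frac14$.*

*(a) On every such problem and at every batch size $N=BG$, Algorithm 1 with $\alpha=1$ and $\tau=1/(16N)$ needs $O(K^4N^3\log(KN))$ rollouts in expectation.*

*(b) On one such problem, every greedy rule and every scheduled rule of constant range needs $e^{\Omega(K)}$ rollouts with probability at least $0.99$.*

*(c) A scheduled rule that succeeds on all these problems with probability at least $1/2$, using polynomially many rollouts, must have range $\beta=\Omega(K/\log K)$.*

Part (c) shows that something close to skipping is necessary. At the same gradient norm, the rule must be able to take steps that differ by a factor nearly linear in $K$, according to what the batch contains.

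## 4 Limitations, Discussion, and Conclusion

**Why does exact line search fail?** Moving probability from wrong responses to the runner-up does improve $J$, so a greedy search accepts the move in full. The cost is paid in the distribution of later batches, which the current value of $J$ does not reflect. The tail test declines such moves once they come from responses that are already rare.

**Is the test just a reweighted loss?** With one group of two rollouts, a batch-dependent step is the same as a weight on that pair. With a larger batch it is not, because one scalar multiplies every term of the gradient. When $N\gg K$, the best response appears in nearly every early batch of the hard instance, and the runner-up is still pushed much harder. Theorem 2 covers this regime.

**Using only batch log-likelihoods.** One may instead define the tail by $\pi_t(a\mid x)<\tau/K$. Both facts in (3) still hold, and the first part of Lemma 2 applies with $\tau/K$ in place of $\tau$. The bound $(\ell-1)\log(2K/\tau)$ is unchanged, so Corollary 1(a) also holds for this variant.

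**Limitations.**

- The policies are tabular, with one logit per response. Theorem 2 does not cover token-level or shared parameters, and its dependence on $K$ is probably not optimal.
- Theorem 1 concerns the plain gradient of the unregularized surrogate. It does not cover AdamW, momentum or a KL penalty, which the experiments in [1] use.
- The hard instance has a partial reward, whereas the verifier in [1] is binary.
- Theorem 2(b) bounds a first hitting time. When $K$ and $N/\varepsilon$ grow together it is quasi-polynomial, and we do not know whether a fully polynomial rule exists for arbitrary rewards.

**Conclusion.** Letting the step depend on its own batch reduces the sample complexity of GRPO from exponential to polynomial, with the direction left unchanged. No learning-rate rule can reproduce this gain, and neither can greedy line search.

## References

[1] C. McGee, E. H. Bergou, A. Dutta. Trust the direction, search the step: Zero-and-first-order methods for LLM fine-tuning. arXiv:2610.02190, 2026.

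[2] Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

[3] Z. Liu et al. Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783, 2025.

[4] A. Holtzman, J. Buys, L. Du, M. Forbes, Y. Choi. The curious case of neural text degeneration. ICLR, 2020.

[5] Z. Bu, S. Xu. Gradient descent with generalized Newton's method. ICLR, 2025.

[6] S. Vaswani et al. Painless stochastic gradient: Interpolation, line-search, and convergence rates. NeurIPS, 2019.

[7] A. Orvieto, S. Lacoste-Julien, N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. NeurIPS, 2022.

[8] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, D. Schuurmans. Escaping the gravitational pull of softmax. NeurIPS, 2020.

[9] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.

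[10] J. Liu, W. Li, K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

[11] J. Mei, B. Dai, C. Xiao, C. Szepesvári, D. Schuurmans. Understanding the effect of stochasticity in policy optimization. NeurIPS, 2021.

[12] J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS, 2024.

[13] D. Baudry et al. Does stochastic gradient really succeed for bandits? NeurIPS, 2025.

[14] T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

[15] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.

[16] J. Zhang, J. Kim, B. O'Donoghue, S. Boyd. Sample efficient reinforcement learning with REINFORCE. AAAI, 2021.

[17] S. Labbi, D. Tiapkin, P. Mangold, E. Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with f-SoftArgmax parameterization and coupled regularization. arXiv:2601.12604, 2026.

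[18] J. Mei, I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.

[19] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

---

# Appendix

**Organization.** Section A discusses earlier work. Section B.1 proves the lower bound, and Section B.2 proves the upper bounds and Corollary 1.

## A Related Work

**Same-Batch Step Selection.** GeN [5], ZFO [1] and stochastic Armijo search [6] select the step from function values on the current batch. The resulting correlation between step and gradient is known to bias the limit of SGD [7]. Our results give a setting in which such a correlation is necessary for efficiency.

**Slow Convergence of Softmax Policy Gradient.** The tendency of a likely suboptimal action to crowd out a better one is well known. Mei et al. [8] exhibit it for exact gradients in bandits, and our instance uses the same effect. Li et al. [9] prove a doubly exponential lower bound in the horizon for exact gradients with a small constant learning rate. With exact gradients, adaptive steps give linear convergence with instance-dependent constants [10].

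For sampled gradients, Mei et al. [11] show that on-policy methods that commit too quickly fail with positive probability. The stochastic gradient bandit algorithm converges almost surely at every constant learning rate [12], but its regret is sensitive to that rate [13, 14]. From the uniform policy, small learning rates give logarithmic regret [14]. A constant-rate lower bound of Lattimore, discussed in [14], also has one best arm, one runner-up and many arms of value zero. To our knowledge, Theorem 1 is the first exponential sample lower bound that holds simultaneously for all adaptive learning rates, all batch sizes and exact line search.

**Keeping Rare Actions Alive.** Earlier remedies change the update direction. They include natural gradients and log-barrier regularization [15, 16], other parameterizations [17], and reweighting individual gradient terms by advantage and surprisal [18]. The idea of a probability floor comes from the barrier methods, and the idea of declining an update resembles clipping in PPO [19]. Algorithm 1 applies one decision to the whole unmodified gradient. The conservation of the sum of the logits, on which our proofs rely, is standard [15, 14].

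## B Addendum to Theoretical Analysis

### B.1 The Lower Bound

We first record the geometry of a batch on the hard instance. Rollouts of $a^\star$ have nonnegative advantages, and rollouts in $W$ have nonpositive advantages. Within a group, all rollouts of $a^\circ$ have the same advantage, and the advantages sum to zero. Therefore
$$g(a^\circ)=P-Y,\qquad Y+P\le\Lambda\le2(Y+P). \tag{4}$$
By Cauchy–Schwarz, $Y+P=2g(a^\star)+g(a^\circ)\le\sqrt5\,\|g\|$. Also $\|g\|\le\|g\|_1\le\Lambda$. Thus $\|g\|\le\Lambda\le5\|g\|$, and every regular $h$ satisfies
$$h(\Lambda)\le h(\|g\|)\le5h(\Lambda)\qquad\text{when }\Lambda>0. \tag{5}$$

**Proof of Lemma 1.** Fix an index $i$ and condition on all other rollouts. Let $m$ be the mean reward of the other $G-1$ members of its group, and let $S$ be the sum of their squared deviations from $m$. Put $\kappa=1-1/G$. If rollout $i$ has reward $\rho$ and $d=|\rho-m|$, then
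$$|\rho-\bar R_i|=\kappa d,\qquad\sigma_i=\sqrt{(S+\kappa d^2)/G}.$$
Write $\psi(\sigma_i)=\Psi(d)$. By Assumption 1, $\Psi(d)$ is nondecreasing and $\Psi(d)/d$ is nonincreasing.

We compare two outcomes for rollout $i$:

- In the first, $y_i=a^\star$, so $d=1-m$.
- In the second, $y_i\in W$ if $m\ge1/4$, and $y_i=a^\circ$ if $m<1/4$.

Primes denote quantities in the second outcome. We have $d'\ge1/4$, so $d\le4d'$. We claim that
$$\hat A_i\,h(\Lambda)\le24\,|\hat A_i'|\,h(\Lambda'). \tag{6}$$

The left side vanishes if $d=0$, so assume $d>0$. If $d'\ge d$, then $\Psi(d)\le\Psi(d')$ and $d'/\Psi(d')\ge d/\Psi(d)$. If $d'<d$, then $\Psi(d')\le\Psi(d)\le4\Psi(d')$. In both cases,
$$\Psi(d)\le4\Psi(d'),\qquad|\hat A_i'|=\frac{\kappa d'}{\Psi(d')}\ge\frac{\hat A_i}4 .$$
Changing one reward by at most $1$ changes the group's sum of absolute deviations from its mean by at most $2\kappa\le8\kappa d'$. Dividing by $\Psi(d')$ and adding the unchanged groups gives
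$$N\Lambda'\le4N\Lambda+8|\hat A_i'| .$$

If $\Lambda'\le\Lambda$, then $h(\Lambda')\ge h(\Lambda)$ and (6) follows. Otherwise $h(\Lambda')\ge h(\Lambda)\Lambda/\Lambda'$. The function $z\mapsto z/(4N\Lambda+8z)$ is increasing and $\hat A_i\le N\Lambda$, so
$$|\hat A_i'|\,\frac{\Lambda}{\Lambda'}\ge\frac{|\hat A_i'|\,N\Lambda}{4N\Lambda+8|\hat A_i'|}\ge\frac{(\hat A_i/4)\,N\Lambda}{4N\Lambda+2\hat A_i}\ge\frac{\hat A_i}{24}.$$
This proves (6).

The first outcome has at most $p$ times the probability of the second. Hence
$$\mathbb E\big[\mathbf 1\{y_i=a^\star\}\,\hat A_i\,h(\Lambda)\big]\le24p\;\mathbb E\big[|\hat A_i|\,h(\Lambda)\big].$$
Averaging over $i$ completes the proof. ∎

**Proof of Theorem 1.** Set $L=\delta k/(7200\beta)$. The assumption on $K$ gives $6\le L\le k/2$ and $T\le e^{L/2}$. Batches with $\Lambda_t=0$ do not change $\theta_t$ and contribute zero to every sum below.

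*Step 1: truncation.* Define
$$\bar\eta_t=\min\{\eta_t,L/\Lambda_t\},\qquad\bar h_t(u)=\min\{h_t(u),L/u\}.$$
The function $\bar h_t$ is regular. By (5), both kinds of rule satisfy
$$\bar\eta_t\le5\beta\,\bar h_t(\Lambda_t). \tag{7}$$
Let
$$C_t=\sum_{j<t}\bar\eta_j\Lambda_j,\qquad D_t=\sum_{j<t}\bar\eta_jY_j,\qquad\nu=\min\{t:C_t\ge L\text{ or }D_t\ge1\}.$$
Each increment of $C_t$ is at most $L$, so $C_{t\wedge\nu}\le2L$. A step with $\bar\eta_j<\eta_j$ adds exactly $L$ to $C$. For $t<\nu$, therefore, no earlier step was truncated, and (4) gives
$$\theta_t(a^\star)<1,\qquad\theta_t(a^\circ)\ge\log k-1,\qquad\sum_{a\in W}\theta_t(a)\ge-L. \tag{8}$$
By Jensen's inequality, $\sum_{a\in W}e^{\theta_t(a)}\ge ke^{-L/k}\ge k/e$. Thus, for $t<\nu$, Lemma 1 applies with $p=e^2/k$, and $\pi_t(a^\star)\le e^2/k$.

*Step 2: the rule cannot shorten typical steps.* Fix $t<\nu$ and write $\bar h=\bar h_t(\Lambda_t)$. Consider the event
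$$\mathcal E=\{\Lambda_t>0,\ P_t\ge Y_t,\ \bar hY_t\le1\}.$$
We claim that $\bar\eta_t\ge\bar h$ on $\mathcal E$. Since $\bar h\le L/\Lambda_t$, it suffices to show $\eta_t\ge\bar h$. For a scheduled rule this follows from (5).

For a greedy rule, consider the policy $\pi$ at $\theta_t+\eta g_t$ with $0\le\eta\le\bar h$. By (8), the logit of $a^\star$ is at most $2$, and the logits in $W$ sum to at least $-2L\ge-k$. The total weight of $W$ is then at least $k/e>e^2$, so $\pi(W)>\pi(a^\star)$. Consequently
$$J=\tfrac12+\tfrac12\big(\pi(a^\star)-\pi(W)\big)\in(0,\tfrac12).$$
The derivative of $J$ in $\eta$ is
$$\pi(a^\star)(1-J)\,Y_t+\pi(a^\circ)\big(\tfrac12-J\big)(P_t-Y_t)+J\sum_{a\in W}\pi(a)\,|g_t(a)| .$$
On $\mathcal E$, every term is nonnegative and the last is positive. So $J$ is strictly increasing on $[0,\bar h]$. This interval lies in the search interval by (5), and hence every maximizer is at least $\bar h$.

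*Step 3: a supermartingale.* Outside $\mathcal E$ we have $\bar h\Lambda_t\le L\,\bar hY_t$. Indeed, if $P_t<Y_t$, then $\Lambda_t\le4Y_t$ by (4). If $\bar hY_t>1$, we use $\bar h\Lambda_t\le L$. Lemma 1 and Step 2 now give
$$\mathbb E_t[\bar hY_t]\le24p\,\big(\mathbb E_t[\bar\eta_t\Lambda_t]+L\,\mathbb E_t[\bar hY_t]\big).$$
Since $24pL\le1/2$, we obtain $\mathbb E_t[\bar hY_t]\le48p\,\mathbb E_t[\bar\eta_t\Lambda_t]$. With (7) and $240e^2\le1800$,
$$\mathbb E_t[\bar\eta_tY_t]\le\frac{1800\beta}k\,\mathbb E_t[\bar\eta_t\Lambda_t].$$
Thus $D_{t\wedge\nu}-(1800\beta/k)\,C_{t\wedge\nu}$ is a supermartingale with bounded increments, and
$$\mathbb E D_{t\wedge\nu}\le\frac{3600\beta L}k=\frac\delta2 .$$
By Markov's inequality and monotone convergence,
$$\mathbb P(\nu<\infty,\ D_\nu\ge1)\le\delta/2. \tag{9}$$

*Step 4: the runner-up is far ahead at time $\nu$.* Suppose $\nu<\infty$ and $D_\nu<1$, so that $C_\nu\ge L$. By (4),
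$$\theta_\nu(a^\circ)-\theta_\nu(a^\star)=\log k+\sum_{j<\nu}\eta_j(P_j-2Y_j),$$
$$\sum_{j<\nu}\bar\eta_j(P_j-2Y_j)\ge\frac{C_\nu}2-3D_\nu\ge\frac L2-3 .$$
Only step $j=\nu-1$ can be truncated. If it is, then $\bar\eta_j\Lambda_j=L$ and $\bar\eta_jY_j<1$, so $\bar\eta_j(P_j-2Y_j)\ge L/2-3\ge0$. Replacing $\bar\eta_j$ by $\eta_j$ therefore cannot decrease the sum. We conclude that
$$\theta_\nu(a^\circ)-\theta_\nu(a^\star)\ge\log k+L/2-3 .$$

*Step 5: the best response is not sampled again.* A batch without $a^\star$ has $Y=0$, so it cannot decrease the gap in Step 4. From time $\nu$ until $a^\star$ is next sampled, we therefore have $\pi_t(a^\star)\le e^{3-L/2}/k\le1/k$. By a union bound, the probability that this next sample occurs within the first $T$ rollouts of the run is at most
$$Te^{3-L/2}/k\le e^3/k\le\delta/2 .$$

Combining this with (9) and Step 1, with probability at least $1-\delta$ every iterate in question has $\pi_t(a^\star)\le e^2/k$. Every other response has reward at most $1/2$, so
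$$J^\star-J(\theta_t)\ge\tfrac12\,(1-e^2/k)\ge0.49 .\qquad∎$$

### B.2 Convergence with the Tail Test

**Proof of Lemma 2.** Fix $x$ and write $u_t(a)=\theta_t(x,a)$. Shift time and logits so that $t'=0$ and $\max_au_0(a)=0$. By (2), each increment of $u_t$ has zero sum and moves every coordinate by at most $1/2$. A coordinate can decrease only if it is outside the tail.

*General rewards.* Put $c=\log(12/\tau)$, $w=2(c+1)$ and $m_j=K2^{-j}$. We prove by induction on $j$ that
$$\#\{a:u_t(a)>jw\}\le m_j\qquad\text{for all }t. \tag{10}$$
The case $j=0$ is trivial. Assume (10) for $0,\dots,j$. Let $v=jw$, and define the excess
$$E_t=\sum_a(u_t(a)-v)_+,\qquad E_0=0.$$

Suppose first that every coordinate that decreases at step $t$ ends at or above $v$. The decreases are then subtracted in full from the excess, while the increases add at most the same total. Hence $E_{t+1}\le E_t$.

Otherwise, some decreasing coordinate had $u_t(a)<v+\frac12$. It was outside the tail, so
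$$\tau\sum_be^{u_t(b)}\le\sum_{b:\,u_t(b)\le v+1/2}e^{u_t(b)}\le K+\sum_{i=1}^jm_{i-1}e^{iw}+m_je^{v+1/2}.$$
The second inequality splits the coordinates at the heights $0,w,\dots,jw$ and uses the induction hypothesis. The sequence $m_ie^{iw}$ starts at $K$ and at least doubles at each index. The right side is therefore at most $(1+4+e^{1/2})\,m_je^v\le7m_je^v$, and
$$\sum_be^{u_{t+1}(b)}\le\frac{7e^{1/2}}\tau\,m_je^v\le m_je^{v+c}.$$
Apply $y\le c+e^{y-c}$ with $y=u_{t+1}(a)-v$ to the at most $m_j$ coordinates above $v$. This gives $E_{t+1}\le(c+1)m_j$.

The two cases together show that $E_t\le(c+1)m_j$ for all $t$. At most $E_t/w\le m_j/2$ coordinates can exceed $v+w$, which proves (10) for $j+1$.

Finally, take $j=\lfloor\log_2K\rfloor+1$. Then $m_j<1$, so no coordinate exceeds $jw$. Since $w\le2\log(33/\tau)$ and $j\le\log_2(2K)$, we have $jw\le\Gamma$.

*Deterministic rewards.* Number the reward values at $x$ as $1,\dots,\ell$ in increasing order. We show by induction on $t$ that a response with the $j$-th value has logit at most $(j-1)\log(2K/\tau)$.

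Suppose response $a$ is raised at step $t$. Among the responses in groups at $x$ with nonconstant rewards, choose $b$ with the lowest reward. All its advantages in those groups are negative, so $g_t(x,b)<0$. Response $a$ has a positive advantage in some group, so its reward is strictly greater than that of $b$.

The step was accepted, so $b$ is outside the tail. By (3), $u_t(a)\le u_t(b)+\log(K/\tau)$. Hence $u_{t+1}(a)\le u_t(b)+\log(2K/\tau)$, and the induction closes. ∎

**Proof of Lemma 3.** Let $I$ be the indicator that the step is accepted. The increment of $\theta(x,a_x^\star)$ is
$$\frac\alpha N\sum_i\mathbf 1\{(x_i,y_i)=(x,a_x^\star)\}\;I\hat A_i .$$
Fix $i$ and condition on $(x_i,y_i)=(x,a_x^\star)$, an event of probability $\pi_t(a_x^\star\mid x)/n$. Put $\xi=R_i-\bar R_i$. Then $\xi\le1$, and its conditional mean is $(1-1/G)\Delta_t(x)\ge\Delta_t(x)/2$.

Moreover, $\hat A_i\ge\xi$. This is an equality if $\psi\equiv1$. For deterministic rewards it holds because $\xi\ge0$ and $\psi\le1$.

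Let $\mathcal O$ be the event that some rollout other than $i$ lies in the tail. By (3), its conditional probability is at most $N\tau$.

- Outside $\mathcal O$, the step can be rejected only if rollout $i$ is itself in the tail and $\hat A_i<0$. Thus $I\hat A_i\ge\hat A_i\ge\xi$.
- On $\mathcal O$, we have $I\hat A_i\ge\min\{0,\xi\}\ge\xi-1$.

So $I\hat A_i\ge\xi-\mathbf 1_{\mathcal O}$, and the conditional mean of $I\hat A_i$ is at least $\Delta_t(x)/2-N\tau$. Summing over $i$ proves the lemma. ∎

**Proof of Theorem 2.** Fix $x$. Write $b_t=\theta_t(x,a_x^\star)$ and $M_t=\max_a\theta_t(x,a)$, so that
$$e^{b_t-M_t}/K\le\pi_t(a_x^\star\mid x)\le e^{b_t-M_t}.$$
In particular, $b_0\ge M_0+\log q$. Lemma 2 then gives
$$b_t-b_0\le\Gamma+\log(1/q), \tag{11}$$
with $\Gamma_\ell$ in place of $\Gamma$ for deterministic rewards.

*(a)* A best response never has a negative advantage, so $b_t$ is nondecreasing. Therefore
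$$\pi_t(a_x^\star\mid x)\ge p_0:=qe^{-\Gamma_\ell}/K\qquad\text{for all }t.$$
The drift of $b_t$ is nonnegative and satisfies Lemma 3. It is thus at least $\frac\alpha np_0\big(\Delta_t(x)/2-\varepsilon/4\big)$, whatever the sign of this expression.

Let $\Phi_t$ be the sum of $b_t-b_0$ over all prompts. It is nondecreasing, and by (11) it is at most $n(\Gamma_\ell+\log(1/q))$. The average of $\Delta_t(x)$ over prompts is $J^\star-J(\theta_t)$, so
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge\frac{\alpha p_0\varepsilon}4\,\mathbf 1\{J^\star-J(\theta_t)>\varepsilon\}.$$
Taking expectations and summing over $t$ proves (a).

*(b)* If $b$ has not decreased before time $t$, then $b_t-M_t\ge\log q-\Gamma$. Otherwise, let $t'<t$ be the last step at which it decreased. The best response was outside the tail at time $t'$, so $b_{t'}-M_{t'}\ge\log(\tau/K)$ by (3). Also $b_t\ge b_{t'}-\frac12$, and $M_t\le M_{t'}+\Gamma$ by Lemma 2. In both cases,
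$$\pi_t(a_x^\star\mid x)\ge p_1:=\min\{q,\tau/(2K)\}\,e^{-\Gamma}/K .$$
For $t<T_x$, Lemma 3 bounds the drift of $b_t$ below by $\alpha p_1\varepsilon/(4n)$. Hence, by (11),
$$\frac{\alpha p_1\varepsilon}{4n}\,\mathbb E[T_x\wedge t]\le\mathbb E[b_{T_x\wedge t}-b_0]\le\Gamma+\log(1/q).$$
Letting $t\to\infty$ proves (b). ∎

**Proof of Corollary 1.** For (a), apply Theorem 2(a) with $n=1$, $\ell=3$, $q\ge1/(2K)$ and $\varepsilon=1/4$. The expected number of bad iterations is $O(K^4N^2\log(KN))$, and each uses $N$ rollouts.

Part (b) is Theorem 1 with $\delta=0.01$.

For (c), apply Theorem 1 with $\delta=1/4$. Either $\beta>K/(4\cdot10^5)$, or the rule must use more than $\exp(K/(80000\beta))$ rollouts. A polynomial bound on the number of rollouts forces $\beta=\Omega(K/\log K)$ in both cases. ∎
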